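# At large $p$, no unbiased local dynamics of the diluted $p$-spin model beats the threshold defect density by more than a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a local dynamics can lower the energy of the Ising $p$-spin model on a random regular hypergraph, at fixed connectivity $c\ge3$ and large $p$. Machado, Mulet and Ricci-Tersenghi suggested that a point-to-set criterion could locate the arrest of such processes, even without detailed balance. We prove that below an explicit density of unsatisfied interactions, of order $p^{-2/(c-2)}$, no path of single spin flips leaves a small neighborhood of its starting point. Hence no local dynamics without a magnetization bias gets below this density in a time independent of the system size. We also construct an unbiased local dynamics that reaches a density of the same order, and show that the equilibrium point-to-set threshold has this order too. The three densities agree up to a factor $1+O(\ln c/c)$ when $p\to\infty$ is taken before $c\to\infty$. The lower bound counts paths instead of pairs of configurations, which gains a factor $\ln p$.

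## I. Introduction

Local relaxation in a rugged landscape usually stops above the ground state. For models on random graphs, the usual reference point is the dynamical transition, where the equilibrium point-to-set correlation length diverges [1, 2]. This transition concerns typical equilibrium configurations. A process far from equilibrium may follow rare corridors between states, and several algorithms are observed to work beyond it [3, 4].

Machado, Mulet and Ricci-Tersenghi [5] approached this problem in the diluted $p$-spin ferromagnet. They extended the point-to-set computation to measures described by the energy $e$ and the correlation $C$ between neighboring interactions. This gives a critical line in the $(e,C)$ plane, near which their simulations of the Glauber dynamics stop. They suggested that the same method could describe algorithms that violate detailed balance.

We ask how much such an algorithm can gain. The criterion itself allows a large gain: we will see that, for $c=3$ and large $p$, its ergodic region extends to defect densities lower by a power of $p$ than the threshold at $C=0$.

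Two kinds of rigorous results come closest to this question. Montanari and Semerjian [1] proved that free-energy barriers surround typical equilibrium configurations. Barriers around *all* low-energy configurations follow from expansion [6], and gaps in the possible overlaps obstruct local and stable algorithms [7–9]. In other problems, overlap arguments become sharp at large connectivity [10]. At fixed $c$ and large $p$, however, the count of pairs behind expansion gives a density smaller than the threshold by a factor $\ln p$. We are not aware of an earlier bound of the right order.

Our work removes this factor by using the energy along the entire path between two configurations. The spins on which the endpoints differ must form a graph of small cutwidth, up to few exceptions. There are too few such graphs for a large one to occur in the hypergraph.

Section II states the bounds and Section III proves the lower ones. Section IV compares them with the critical line of Ref. [5]. The appendices contain the counting, the matching construction and the analysis of the point-to-set recursion.

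## II. Limits of local relaxation

We have $N$ spins $\sigma_i=\pm1$ with $c\ge3$ legs each, and $M=cN/p$ plaquettes with $p$ legs each. The two sets of legs are matched uniformly at random. "With high probability" refers to $N\to\infty$ at fixed $c$ and $p$. Such statements remain true if we condition on the absence of multiple edges.

A plaquette is a *defect* if the product of its spins is $-1$. A defect density $\rho$ corresponds to an energy $e=-1+2\rho$ per plaquette. We measure it through

$$\Lambda(\rho)=p\,(4\rho)^{(c-2)/2},$$

and we define

$$\Lambda_c=\max_{x>0}\;(\tanh x)^{c/2}\left(\frac{c-2}{cx}\right)^{(c-2)/2}. \tag{1}$$

Taking $x=c^{-1/2}$ and using $\tanh x\ge x-x^3/3$ gives $\Lambda_c>1/(4\sqrt c)$.

**Theorem 1.** *Fix $c\ge3$ and $0<\lambda<\Lambda_c$. There are constants $K$ and $p_0$ with the following property. Let $p\ge p_0$, define $\rho$ by $\Lambda(\rho)=\lambda$, and put $n=\rho M$. With high probability, any two configurations joined by single spin flips through configurations with at most $n$ defects differ in at most $Kn\ln p$ spins.*

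This is a fraction $O(p^{-c/(c-2)}\ln p)$ of the spins. Thus every configuration of smaller density is enclosed by an extensive energy barrier, whatever its correlations.

To apply the theorem to a quench, give each spin an independent, identically distributed random label. A *rule of radius $R$* computes each spin from its labelled neighborhood of radius $R$. By a *local dynamics* we mean a process whose output at each site agrees with such a rule up to a probability that vanishes as $R\to\infty$, uniformly in the graph.

This includes every spin-flip process with bounded rates of finite range, started from independent spins and observed at a time independent of $N$. The rates may depend on time and on local memory, and need not satisfy detailed balance. By bounded differences, the defect density of a local dynamics converges in probability to its value on the infinite hypertree.

The dynamics is *unbiased* if $\mathbb E\sigma_i=0$ on the hypertree. Some such condition is necessary, since a rule could simply output the ferromagnetic ground state. The condition holds whenever the initial spins are uniform and the rates depend on the spins only through the defects. Indeed, each spin of the hypertree lies in a set meeting every plaquette in zero or two spins. Flipping this set preserves the initial law and commutes with the dynamics. The Glauber quench of Ref. [5] is therefore unbiased, under any temperature schedule.

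Let $\rho_{\rm loc}$ be the infimum of the defect densities reached by unbiased local dynamics.

**Theorem 2.** *For every fixed $c\ge3$,*

$$\Lambda_c\le\liminf_{p\to\infty}\Lambda(\rho_{\rm loc})\le\limsup_{p\to\infty}\Lambda(\rho_{\rm loc})\le10^4c^3 .$$

For large $p$, the lower bound gives $\rho_{\rm loc}>0.0413/p^2$ at $c=3$ and $\rho_{\rm loc}>0.0728/p$ at $c=4$. The upper bound, whose constant we have not optimized, is proved in Appendix B.

## III. Low-energy paths are short

For a set $A$ of spins, let $d_a(A)$ be the number of its legs on the plaquette $a$, and let $\Gamma(A)=\{a:d_a(A)\ge1\}$. Define

$$F(A)=2|\Gamma(A)|-c|A|=\sum_{a\in\Gamma(A)}\big(2-d_a(A)\big).$$

The second expression gives

$$F(A)+\#\{a:d_a(A)\ge3\}\le\#\{a:d_a(A)=1\}. \tag{2}$$

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)^{(c-2)/2}\lambda<\Lambda_c$, and put $w=(1+\epsilon)n$. We call $A$ *$\kappa$-thin* if there are an ordering of $A$ and a set $Z$ of at most $\kappa$ exceptional plaquettes with these two properties.

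1. Every plaquette with $d_a(A)=1$ is in $Z$.
2. Call $a$ a *bond* if $a\notin Z$ and $d_a(A)=2$. Each initial segment of the ordering cuts at most $w$ bonds, where a bond is cut if exactly one of its two legs in $A$ belongs to the segment.

Appendix A proves that a large thin set must expand.

**Lemma 3.** *There is $\delta=\delta(c,\lambda,\epsilon)>0$ such that, for every constant $k$ and all sufficiently large $p$, the following holds with high probability. Every $kw$-thin set with $|A|\le w\ln^2p$ satisfies*

$$F(A)\ge\frac{\delta|A|}{\ln p}-n. \tag{3}$$

A path may flip a spin many times, and may make long detours that temporarily remove defects. The next two lemmas let us handle both effects.

**Lemma 4.** *If $A_j$ is $\kappa_j$-thin for $j=1,\dots,m$, then $U=\bigcup_jA_j$ is $(\sum_j\kappa_j)$-thin.*

*Proof.* Let $Z$ be the union of the exceptional sets. It contains every plaquette with $d_a(U)=1$. List $A_1$, then $A_2\setminus A_1$, and so on, each in its inherited order. A bond of $U$ has $d_a(A_j)\in\{0,2\}$ for every $j$. Both its legs therefore lie in the same piece of the list, and it is a bond of the corresponding $A_j$. An initial segment splits at most one piece, so it cuts at most $w$ bonds. ∎

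**Lemma 5.** *Let $g(A)$ count the edges leaving $A$ in a multigraph with vertex set $D$. Suppose that $A_0=\emptyset,A_1,\dots,A_\tau=D$ satisfy $|A_t\setminus A_{t-1}|\le1$ and $g(A_t)\le w$. Then $D$ has an ordering whose initial segments all satisfy $g\le w$.*

*Proof.* We use the uncrossing argument of Bienstock and Seymour [11]. Among such sequences of length $\tau$, minimize first $\sum_tg(A_t)$ and then $\sum_t|A_t|$.

We have $g(A_{t-1}\cup A_t)\ge g(A_t)$, since otherwise the union could replace $A_t$. Submodularity of $g$ then gives $g(A_{t-1}\cap A_t)\le g(A_{t-1})$. The intersection can thus replace $A_{t-1}$, and minimality forces $A_{t-1}\subseteq A_t$. ∎

*Proof of Theorem 1.* Put $m=\lceil5/\epsilon\rceil$ and $k=(m+1)(2m+5)$, and assume the conclusion of Lemma 3. Consider any path with at most $n$ defects at each step. Let $X_t$ be its set of defects at step $t$, and let $D_t$ be the set of spins that differ from their initial values. Then

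$$d_a(D_t)=1\quad\Longrightarrow\quad a\in X_0\cup X_t. \tag{4}$$

We prove by induction on $\tau$ that

$$D_\tau\text{ is }(2m+4)n\text{-thin},\qquad |D_\tau|\le3\delta^{-1}n\ln p. \tag{5}$$

This is trivial at $\tau=0$. Assume it for all earlier steps.

The set $D_\tau$ differs from $D_{\tau-1}$ in one spin. Declaring the plaquettes of that spin exceptional shows that $D_\tau$ is $(2m+5)n$-thin for large $N$. By Lemmas 3 and 4, for large $p$, every union $U$ of at most $m+1$ of the sets $D_0,\dots,D_\tau$ satisfies

$$F(U)\ge-n. \tag{6}$$

*Absorbing the detours.* Put $F_0(A)=2|\Gamma(A)\setminus X_0|-c|A|$, so that $F-2n\le F_0\le F$. Start from $U=D_\tau$, for which $F_0(U)\le2n$ by Eqs. (2) and (4). As long as some $t\le\tau$ satisfies

$$F_0(U\cup D_t)<F_0(U)-\epsilon n,$$

replace $U$ by $U\cup D_t$. After $m$ replacements we would have $F_0(U)<-3n$, contradicting Eq. (6). The procedure therefore stops at a union $U$ of at most $m$ sets.

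Fix $t\le\tau$, and write $V=D_t\setminus U$ and $B=\Gamma(U)\cup X_0$. The stopping condition gives

$$-\epsilon n\le F_0(U\cup V)-F_0(U)=\sum_{a\in\Gamma(V)\setminus B}\big(2-d_a(V)\big)-\sum_{a\in B}d_a(V).$$

Outside $B$ we have $d_a(V)=d_a(D_t)$. By Eq. (4), each positive term in the first sum comes from a plaquette of $X_t$. Hence

$$|\Gamma(V)\cap B|\le|X_t\setminus B|+\epsilon n. \tag{7}$$

*Bounding the cuts.* Let $Z$ consist of $X_0$, the plaquettes with $d_a(D_\tau)=1$, and those with $d_a(U)\ge3$. At most $2mn$ plaquettes have $d_a(U)=1$. Equations (2) and (6) then give

$$|Z|\le n+2n+(2m+1)n=(2m+4)n.$$

With this exceptional set, every bond of $D_\tau$ has $d_a(U)=2$ and lies in $B\setminus X_0$. If it is cut by $A_t=D_t\cap D_\tau$, then $d_a(D_t\cap U)=1$. It therefore belongs to $\Gamma(V)$ or, by Eq. (4), to $X_t$. By Eq. (7), the number of bonds cut by $A_t$ is at most

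$$|X_t\cap B|+|\Gamma(V)\cap B|\le|X_t|+\epsilon n\le w.$$

The sets $A_t$ run from $\emptyset$ to $D_\tau$, gaining at most one element per step. Lemma 5, applied to the multigraph of bonds, proves the first part of Eq. (5). The second follows from Eq. (3), because $F(D_\tau)\le2n$. ∎

*Proof of the lower bound in Theorem 2.* We use the resampling argument of Gamarnik and Sudan [7]. Take $\lambda$, $p$ and $\rho$ as in Theorem 1, with $p$ so large that $Kn\ln p<N/4$. Suppose that $\rho_{\rm loc}<\rho$. By approximation, some rule of finite radius has defect density $\rho'<\rho$ and $|\mathbb E\sigma_i|\le1/2$.

With high probability, the graph satisfies Theorem 1 and all but $o(N)$ of the relevant neighborhoods are trees. Fix such a graph. Draw two independent sets of labels, and pass from the first to the second one label at a time.

Each label influences a bounded number of spins. By the bounded differences inequality and a union bound, all $N+1$ outputs have $(\rho'+o(1))M$ defects with high probability. Likewise, the first and last outputs differ in at least $(3/8-o(1))N$ spins.

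Consecutive outputs differ in a bounded number of spins. We can therefore join all of them by single flips, keeping the number of defects below $n$. This contradicts Theorem 1. ∎

The following comparison, which is not used in the proofs, shows where the gain comes from. Put $\rho_0=p^{-2/(c-2)}$. Consider sets of $u$ spins, with $u$ of order $M\rho_0$, that touch $s$ plaquettes once and the others twice. To leading order, their expected number has logarithm

$$\frac{c-2}{2}\,u\ln\frac{cu}{\mathrm eM\rho_0}+\frac{s\ln p}{c-2}.$$

The first term is never below $-M\rho_0/2$. Counting pairs thus excludes none of these sets once $s$ exceeds a multiple of $M\rho_0/\ln p$. For thin sets the first term is replaced by $-\delta u$, which keeps decreasing and eventually outweighs the second.

## IV. Comparison with the dynamical critical line

The criterion of Ref. [5] iterates a distribution of cavity magnetizations, starting from $\mu=1$. In terms of random variables, and with the sign $S_i$ of each plaquette counted once, it reads

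$$\hat\mu_i=S_i(1-2\rho)\prod_{j=1}^{p-1}\mu_{ij},\qquad \operatorname{atanh}\mu'=\sum_{i=1}^{c-1}\operatorname{atanh}\hat\mu_i. \tag{8}$$

The $\mu_{ij}$ are independent copies of $\mu$. The signs $S_i$ are independent of them, have mean $1-2\rho$, and have neighbor covariance $C$. The point $(e,C)$ is classified as ergodic if $\mathbb E\mu\to0$.

For $C=0$ the signs are independent, and Eq. (8) is the reconstruction recursion [2]. Let $\rho_d$ be the supremum of the densities $\rho\le1/2$ that are not ergodic in this case.

**Proposition 6.** *(a) For fixed $c\ge3$ and all large $p$, we have $1/(\mathrm ec)\le\Lambda(\rho_d)\le3c^2$.*

*(b) Let $c=3$ and $\rho=p^{-5/2}$, and let $C$ take its largest value, so that $S_1=S_2$. For all large $p$, the recursion (8) classifies this point as ergodic.*

The proof is in Appendix C. Part (b) shows that the ergodic region contains densities of order $\rho_d/\sqrt p$. By Theorem 2, no unbiased local dynamics reaches them. By Theorem 1, any configuration at such a density is enclosed by an extensive barrier. It is the point $C=0$ of the line that sets the true scale.

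**Corollary 7.** *For fixed $c\ge3$ and all sufficiently large $p$,*

$$\big(12c^{5/2}\big)^{-2/(c-2)}\le\frac{\rho_{\rm loc}}{\rho_d}\le\big(3\cdot10^4c^4\big)^{2/(c-2)}.$$

*In particular, if $p\to\infty$ is taken before $c\to\infty$, both densities equal*

$$\tfrac14\,p^{-2/(c-2)}\big(1+O(\ln c/c)\big).$$

*Proof.* Combine Theorem 2, Proposition 6(a) and $\Lambda_c>1/(4\sqrt c)$. ∎

## V. Conclusions

At fixed $c$ and large $p$, neither correlations, memory nor broken detailed balance lets an unbiased local dynamics improve on $\rho_d$ by more than a constant factor. This factor tends to one with $c$. The obstruction is a disconnection of the low-energy region, so it also limits any higher-order closure or redefinition of the time scale that aims to reproduce the true relaxation.

Several questions remain open. Our proofs need large $p$ and say nothing about the case $p=3$ simulated in Ref. [5]. At fixed $c$ the constants do not match, so we do not know whether $\rho_{\rm loc}<\rho_d$. Finally, the upper bound uses a dynamics built for the purpose, and we have not shown that the Glauber quench does equally well.

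## Appendix A: Counting thin sets

Here we prove Lemma 3. Put $r=w/M$, so that $G:=\Lambda(r)/\Lambda_c<1$ does not depend on $p$. Let $x$ attain the maximum in Eq. (1), and set

$$z=\mathrm e^{-2x},\qquad\theta=\frac{4x}{c-2},\qquad\xi=\frac{c\theta}{\mathrm e}\coth x.$$

Since $N/w=p/(cr)$, substitution gives

$$\frac{\mathrm eN}{\theta w}\,z^{-1/\theta}(\xi r)^{c/2}=G. \tag{A1}$$

Choose $\zeta,\delta>0$ with $G\,\mathrm e^{2c\zeta}=\mathrm e^{-\delta}$.

Consider a $kw$-thin set with $u\le w\ln^2p$ spins and $v$ bonds. Suppose it touches $s$ other plaquettes, which receive $t=cu-2v$ legs. Then $F=2s-t$. Equation (2) gives $s\le2kw-F$, and hence

$$t\le4kw-3F. \tag{A2}$$

We bound the expected number of such sets for fixed $(u,v,s)$, omitting factors $\mathrm e^{o(N)}$.

*Spins.* Divide the ordering into consecutive blocks of $b=\lfloor\theta w\rfloor$ spins, the last one possibly smaller. The number of blocks is bounded as $N\to\infty$. They can be chosen in at most $(\mathrm eN/b)^u\mathrm e^{b}$ ways.

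*Legs outside bonds.* There are $\binom{cu}{t}\le\zeta^{-t}\mathrm e^{c\zeta u}$ choices for these legs. Their plaquettes can be assigned in at most $\binom Ms s^t\le r^{-s}\mathrm e^ws^t$ ways.

*Bonds.* The other $2v$ legs are paired. Define the length of a pair as the distance between the indices of its two blocks. At most $w$ pairs cross each boundary between blocks, so the total length is at most $uw/b$.

Let $W$ be the matrix indexed by these legs with entries $z^{\rm length}$. The sum of $z^{\rm total\ length}$ over all pairings is at most $(\operatorname{per}W)^{1/2}$. Indeed, two pairings form alternating cycles. Orienting each cycle from its smallest leg along the first pairing gives a weight-preserving injection into permutations.

To specify a permutation, choose a target block for each leg and then a bijection onto each block. If block $B$ contains $n_B\le cb$ of these legs, this gives

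$$\operatorname{per}W\le\left(\frac{1+z}{1-z}\right)^{2v}\prod_Bn_B!\le\mathrm e^{o(N)}(\xi w)^{2v}.$$

There are therefore at most $z^{-u/\theta}(\xi w)^v$ admissible pairings.

*Probability.* Reveal the legs one at a time. Each lands on a prescribed plaquette with conditional probability at most $p/(cN-cu)$. There are $v+t$ prescriptions, one for each bond and one for each remaining leg. Since $u/N\to0$ as $p\to\infty$, their joint probability is at most $M^{-v-t}\mathrm e^{c\zeta u}$ for large $p$.

Multiply these bounds, and use Eq. (A1), $v=(cu-t)/2$ and $s/M\le cr\ln^2p$. The expected number of sets is at most

$$\mathrm e^{-\delta u+(1+\theta)w+o(N)}\;r^{-F/2}\,Q^t,\qquad Q=\frac{c\ln^2p}{\zeta\sqrt\xi}.$$

By Eq. (A2), its logarithm is at most

$$-\delta u+LF+(1+\theta+4k\ln Q)\,w+o(N),\qquad L=\tfrac12\ln\tfrac1r-3\ln Q.$$

For large $p$ we have $\ln p/(2c)\le L\le\ln p$. If Eq. (3) fails, then $LF<\delta u-Lw/2$, because $n\ge w/2$. Since $\ln Q=O(\ln\ln p)$, the logarithm is then below $-w+o(N)$ for large $p$. A union bound over the polynomially many triples $(u,v,s)$ finishes the proof. ∎

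## Appendix B: A dynamics that reaches the threshold scale

Define $\rho_*$ by $\Lambda(\rho_*)=10^4c^3$. We construct an unbiased local dynamics with final density at most $\rho_*$ for large $p$. It searches for chains of spins whose joint flip lowers the energy.

*The rule.* Put

$$g=\lfloor c/2\rfloor,\quad j_-=g-1,\quad j_+=c-1-g,\quad\eta=\frac1{10c},\quad J=\Big\lceil\log_4\frac1{\rho_*}\Big\rceil.$$

A *block* consists of $J$ repetitions of $(j_-,j_+)$, followed by $g$. Let $j_1,\dots,j_\ell$ consist of $c+1$ blocks, and set $j_0=0$. Every $j_k$ is at most $c-2$.

Start from uniform spins, and give each spin an independent uniform time in $[0,1]$. At that time, if the spin has never been examined, it is examined at position $0$ of a new search. Searches move through satisfied plaquettes, called *links*.

A plaquette is *worn* if more than $\eta p$ spins have been examined from it as a link. It is *crowded* if more than $\eta p$ of its legs have been revealed in other ways. It is *usable* if it is neither worn nor crowded at the start of the current search.

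Examining a spin at position $k$ reveals all its legs. Consider its plaquettes other than the incoming link. The spin is *accepted* if they are usable, distinct and new to this search, and exactly $j_k$ of them are defects.

If a spin is accepted at position $k<\ell$, choose at random a satisfied plaquette among them as the next link. Follow up to $\lceil p/2\rceil$ unrevealed legs of this link in random order, and examine their spins at position $k+1$, depth first. At the first acceptance at position $\ell$, flip the resulting chain and end the search.

The links of the chain remain satisfied. The number of defects changes by

$$c+\sum_{k=1}^{\ell}(c-2-2j_k)=c+(c+1)(c-2-2g)\le-1.$$

New defects are never worn, and a defect is never used as a link. Hence no defect is ever worn.

Each search has bounded range. An influence through $j$ searches requires $j$ ordered starting times, and so has probability at most $A^j/j!$, with $A$ independent of $N$. The dynamics is therefore local. It is unbiased because it only looks at defects.

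*The unrevealed graph.* We reveal the matching as the process runs. Stop the analysis as soon as one of the following occurs:

1. The density $\rho$ is at most $\rho_*$.
2. At least $\eta N/10$ spins have been examined.
3. More than $2\mathrm e^{-\eta p}M$ plaquettes are crowded.

One of these must occur, since every spin is eventually examined.

Until then, at most $\eta M$ plaquettes are worn. The count that determines whether a given plaquette is crowded is dominated by a binomial variable with mean at most $\eta p/9$. It exceeds $\eta p$ with probability at most $(\mathrm e/9)^{\eta p}\le\mathrm e^{-\eta p}$. By Markov's inequality, the third event causes the stop with probability at most $1/2$.

A search reveals a bounded number of legs. Up to an error $O(1/N)$ in total variation, the new legs of examined spins land independently. They hit a usable defect with probability $x$, and a usable satisfied plaquette with probability $y$. Every usable plaquette has at least $(1-2\eta)p$ unrevealed legs, so for large $p$

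$$x\ge(1-3\eta)\rho,\qquad y\ge(1-2\eta)(1-\rho-2\eta).$$

A spin at position $k\ge1$ is accepted with probability $q_{j_k}$, where $q_j=\binom{c-1}jx^jy^{c-1-j}$.

*The cost of a success.* In this independent model, let $s_k$ be the probability that a spin accepted at position $k$ leads to a success. Let $a_k$ be the mean number of further spins examined below it. Then $s_\ell=1$, $a_\ell=0$ and

$$s_{k-1}=1-(1-q_{j_k}s_k)^{\lceil p/2\rceil}\ge\min\Big\{\frac12,\;\frac p4q_{j_k}s_k\Big\}. \tag{B1}$$

If $t_k$ is the mean number of trials from the link after position $k-1$, then $s_{k-1}=t_kq_{j_k}s_k$ and $a_{k-1}=t_k(1+q_{j_k}a_k)$. Divide these relations and sum over $k$. The mean cost of a search divided by its success probability is

$$R=\frac1{y^cs_0}+\sum_{k=1}^\ell\frac1{q_{j_k}s_k}. \tag{B2}$$

With high probability $\rho\le0.6$ at all times. For $\eta\le\rho\le0.6$, all $q_j$ are bounded below in terms of $c$, and $R=O(\ln p)$.

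Now let $\rho_*\le\rho\le\eta$. For $j\in\{j_-,j_+,g\}$ we have $\binom{c-1}j\ge2^{c-2}/c$. Together with $(1-5\eta)^c\ge1/2$, this gives

$$\frac p4q_j\ge\alpha_j:=\Omega\,\rho^{\,j-(c-2)/2},\qquad\Omega=\frac{\Lambda(\rho)}{8c}\ge\Omega_*=1250c^2.$$

For either parity of $c$,

$$\alpha_{j_-}\ge\Omega,\quad\alpha_{j_+}\ge\Omega\sqrt\rho,\quad\alpha_g\ge\Omega\rho,\quad\alpha_{j_-}\alpha_{j_+}=\Omega^2,\quad\alpha_{j_+}\alpha_g=\Omega^2\rho.$$

Suppose that $s_k\ge1/2$ at the last position of a block, and iterate Eq. (B1) backwards. At the $j_+$ position of the $i$-th pair from the end, we obtain $s_k\ge\frac12\min\{1,\Omega^{2i-2}\alpha_g\}$. At both positions of that pair,

$$\alpha_{j_k}s_k\ge\tfrac12\min\{\Omega\sqrt\rho,\;\Omega^{2i}\rho\}.$$

Since $\Omega^{2J}\alpha_g\ge1$, we recover $s_k\ge1/2$ at the position preceding the block. These bounds therefore hold in all blocks. Each block contributes to Eq. (B2) at most

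$$\frac p{2\Omega\rho}+p\sum_{i=1}^J\Big(\frac1{\Omega\sqrt\rho}+\frac1{\Omega^{2i}\rho}\Big)\le\frac p{\Omega\rho}\big(1+J\sqrt\rho\big).$$

Thus, throughout $\rho_*\le\rho\le0.6$, we have $R\le\bar R(\rho)$ for the decreasing function

$$\bar R(\rho)=K_c\ln p+\frac{(c+1)p}{\Omega\rho}\big(1+J\sqrt\rho\big),$$

where $K_c$ depends only on $c$.

*The total cost.* Since $\Omega=\Omega_*(\rho/\rho_*)^{(c-2)/2}$ and $Mp=cN$,

$$\frac MN\int_{\rho_*}^1\bar R\le\frac{2c(c+1)}{(c-2)\Omega_*}+O\Big(\frac{\ln p}p+\sqrt{\rho_*}\,\ln^2p\Big)<\frac{0.007}c$$

for large $p$.

Let $\Psi$ be the number of examined spins plus $M\int_{\rho_*}^\rho\bar R$. A success lowers the second term by at least $\bar R(\rho)$. Each search therefore changes $\Psi$ by a bounded amount, with conditional mean at most $O(1/N)$. By Azuma's inequality, $\Psi\le0.007N/c+o(N)$ up to the stop, with high probability.

Since $\eta N/10=0.01N/c$, this excludes the second stopping event. The density thus reaches $\rho_*$ with probability at least $1/2-o(1)$, and it never increases. The final density concentrates, so its limit is at most $\rho_*$. ∎

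## Appendix C: Bounds on the point-to-set recursion

Write $h=\operatorname{atanh}\mu$ and $X=1-\mu^2=\operatorname{sech}^2h$, with hats for plaquette messages. Put $X_0=4\rho(1-\rho)$. Equation (8) gives

$$1-\hat X=(1-X_0)\prod_{j=1}^{p-1}(1-X_j). \tag{C1}$$

*Proof of Proposition 6(a).* We use standard properties of posterior means [2, 12]. By backward martingale convergence, the iteration converges in law to a fixed point. Also, $\mathbb E\mu=\mathbb E\mu^2$, and the measure $\nu(dh)=\mathrm e^{-h}\,\mathbb P(dh)$ is even. For any symmetric set $I$ this gives

$$\nu(I)=\mathbb E[\sqrt X;\,h\in I].$$

The same holds for $\hat\nu$. By Eq. (8), $\nu$ is the $(c-1)$-fold convolution of $\hat\nu$.

For the lower bound, let $\hat B=\mathbb E\sqrt{\hat X}$. Equation (C1) gives

$$\hat B'\le\sqrt{X_0}+(p-1)\hat B^{c-1}.$$

If $\Lambda(\rho)\le1/(\mathrm ec)$, this preserves the initially valid bound $\hat B\le\frac{c-1}{c-2}\sqrt{X_0}$. For large $p$ that bound is below one, so the fixed point is nontrivial.

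For the upper bound, suppose that $\Lambda(\rho)\ge3c^2$ and $\rho<1/2$. For large $p$,

$$(p-1)X_0^{(c-2)/2}>2c^2. \tag{C2}$$

At the fixed point, let $y$ be the smallest number in $[X_0,1]$ with $(p-1)\,\mathbb P(X>y)\le c$.

Suppose that $y<1$. Let $I$ be the open interval on which $\operatorname{sech}^2h>y$, and put $b=\nu(I)$ and $\hat b=\hat\nu(I)$. We claim that

$$\hat b\ge(1-\mathrm e^{-c})\sqrt{X_0},\qquad b\ge\frac{\hat b^{\,c-1}}{c-1},\qquad\hat b\ge\frac{(p-1)b}{c+1}. \tag{C3}$$

If $y=X_0$, then $\hat X>y$ always, because the fields are finite. If $y>X_0$, some $X_j$ is at least $y$ with probability at least $1-\mathrm e^{-c}$, and then $\hat X>y$. This proves the first inequality.

For the second, take $c-1$ fields in $I$ and reverse their signs one at a time. Their sum moves to its opposite, in steps shorter than the length of $I$. One of the first $c-1$ sums therefore lies in $I$. Since $\hat\nu$ is even, these $c-1$ events have equal weight, and each weight is at most $b$.

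For the third, $\sqrt{\hat X}$ is at least the average of $\sqrt{X_j}$ over the indices with $X_j>y$. Given one such index, the mean number of others is at most $c$. Jensen's inequality gives the claim.

Equation (C3) implies $(p-1)\hat b^{\,c-2}\le c^2$. Since $(1-\mathrm e^{-c})^{c-2}\ge1/2$, this contradicts Eq. (C2).

Hence $y=1$, and $x=\mathbb P(\mu=0)\ge c/(p-1)$. A plaquette message vanishes whenever one of its inputs does, so

$$1-x\le(c-1)(1-x)^{p-1}.$$

This first gives $1-x\le(c-1)\mathrm e^{-c}<1/2$, and then forces $x=1$ for large $p$. ∎

*Proof of Proposition 6(b).* Now $h'=S(h_1+h_2)$, where $h_1,h_2$ are independent copies of $\operatorname{atanh}[(1-2\rho)\prod_j\mu_j]$.

At the second iteration, each $h_i$ contains a product of $p-1$ signs $S$, independent of the rest of the expression. This product is negative with probability between $p\rho/2$ and $1/2$. Given the magnitudes of $h_1$ and $h_2$, their signs are therefore opposite with probability at least $p\rho/2$.

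The magnitudes are at most $\frac12\ln(1/\rho)$. They thus lie within distance one of each other with probability at least $1/(2\ln p)$. Consequently

$$v:=\mathbb EX\ge\frac{p\rho\,\operatorname{sech}^2(1)}{4\ln p}\gg p^{-2}.$$

The addition formula for $\tanh$ gives $X'\ge\hat X_1\hat X_2/4$. By Eq. (C1),

$$v'\ge\tfrac14\big[1-(1-v)^{p-1}\big]^2\ge\tfrac1{16}\min\{1,(p-1)v\}^2,$$

so $v$ reaches $1/16$ after finitely many iterations.

Finally, $|\mu'|\le|\hat\mu_1|+|\hat\mu_2|$ gives $1-v'\le4(1-v)^{p-1}$. For large $p$ this forces $v\to1$, and hence $\mathbb E\mu\to0$. ∎
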